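# The Price of Adversarial Noise in Online ARIMA Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Online ARIMA methods aim to forecast unbounded time series under arbitrary noise. Their guarantees, however, assume independent noise or depend on the size of the data. We determine how well an unknown model can be predicted when the noise is only known to lie in $[-1,1]$. For every class of models of order $n$, unit roots included, the minimax prediction error equals an explicit spectral diameter $\Delta$ of the class, within a factor $O(\sqrt n)$. The minimax squared-loss regret is $\Delta^2$, up to polynomial factors and an additive $O(n^2\log T)$. For ARIMA$(k,d,q)$ we find $\Delta=(1.7916\ldots)^{k+q}$, and an unknown differencing order $d\le D$ alone gives $\Delta=(1.3813\ldots)^D$. A polynomial-time algorithm attains these exponents. We also show that exponential errors require a past that can be fitted almost perfectly. For a series started at rest, a second polynomial-time algorithm has error $\mathrm{poly}(n)/|X_0|$ in every round, and this trade-off is tight up to polynomial factors.

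## Introduction

The autoregressive integrated moving average (ARIMA) model is a standard tool for forecasting series with trends. Its appeal is that the forecast error of the true model is just the noise, however large the series becomes. Anava et al. (2013) and Liu et al. (2016) proposed to learn such models online, with the aim of dropping distributional assumptions on the noise.

It has remained unclear whether this appeal survives when the model is unknown and the noise is arbitrary. Liu et al. motivate their method by adversarial noise, but their theorems assume independent noise, and their constants contain a bound on the observations. Their algorithms are also given the differencing order, which their experiments show to be critical. The underlying question is therefore open: *in units of the noise, what does it cost not to know the model?*

We answer this question for every class of scalar models without explosive or strictly noninvertible roots. The cost is governed by the $L^1$ distance between log spectra. An adversary can make two distant models explain the same history and then make their forecasts disagree by an amount exponential in that distance. It can do essentially nothing worse.

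**Our Contributions.** Theorem 1 characterizes the minimax error and regret of an arbitrary class and gives the exact exponential rate for ARIMA. For example, on non-explosive AR(24) series every forecaster can be made to err by more than 50,000 times the noise bound. Theorem 2 attains the optimal exponent in polynomial time from a sliding window. Theorem 3 bounds the product of the in-sample and out-of-sample errors by a polynomial in the order. It follows that, when $|X_0|\ge\sigma$, the minimax error is $\min\{(1.7916\ldots)^{k+q},1/\sigma\}$ up to polynomial factors. The same law holds for $\sigma$-smoothed noise, whereas independence of the noise does not remove the exponential cost.

We next discuss earlier work, and then describe the setting and the algorithms. The theorems and proofs follow, and we end with four worked settings.

## Related Work

The regret analysis of ARMA and ARIMA prediction by long autoregressions is due to Anava et al. (2013) and Liu et al. (2016). We keep their improper learning principle. Marsden and Hazan (2025) generalize differencing to other fixed polynomial preconditioners.

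Exponential lower bounds are known for worst-case identification (Dahleh, Theodosopoulos, and Tsitsiklis 1993), for identification of vector systems (Tsiamis and Pappas 2021), and for black-box control (Chen and Hazan 2021). They do not apply to scalar prediction, which does not require identifying the model. Ho (2026) finds the exact peak cost of a first-order adaptive control problem. The reduction of a minimax error to pairs of consistent models is classical in set-membership estimation (Milanese and Vicino 1991). Kjellqvist (2024) bounds the minimax estimation gain of a finite set of systems by pairwise Riccati recursions.

The closest online results concern marginally stable systems with bounded adversarial noise. Ghai et al. (2020) prove sublinear regret for least squares. Pai and Zheng (2026) obtain logarithmic regret by supplying least squares with a hint, and their residual bound for hints based on $r$-fold differencing carries a factor $2^r$. Both give upper bounds with system-dependent constants. To our knowledge, neither the optimal dependence on the order nor any superpolynomial lower bound was known for this prediction problem.

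Several of our tools are borrowed. Log-spectral distances are standard in speech processing (Gray and Markel 1976). Our two constants appear in Boyd's (1992) inequalities for factors of polynomials, and the smaller one was evaluated by Smyth (1981). Lemma 1 uses the spectral factorization of Szegő–Kolmogorov theory, and Lemma 3 uses hints and the halving algorithm (Littlestone 1988). Algorithm 2 uses the cepstral recursion (Oppenheim, Schafer, and Stockham 1968) and a cross-relation of the kind used in blind identification (Xu et al. 1995).

## Online ARIMA

### Time Series Modeling

We identify a series with $X(z)=\sum_tX_tz^t$, so that $(FX)_t$ is the output of the filter $F$ at time $t$. The norms $\|\cdot\|_p$ are those of coefficient sequences. We write $F_{[r]}(z)=F(rz)$, and $\langle\cdot\rangle$ denotes the average over the unit circle. The letter $C$ denotes absolute constants.

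A filter with $F(0)=1$ defines the forecast $X_t-(FX)_t$, which depends only on the past and has error $(FX)_t$. We call $F$ *consistent at round $t$* if $|(FX)_s|\le1$ for all $s<t$.

### ARIMA Model

The ARIMA$(k,d,q)$ equation is

$$AX=B\epsilon,\qquad A=(1-z)^d\Big(1-\sum_{i=1}^k\alpha_iz^i\Big),\qquad B=1+\sum_{i=1}^q\beta_iz^i. \tag{1}$$

A *model of order at most $n$* is a filter $F=A/B$, where $A,B$ are real polynomials with constant term 1, with no zeros in the open unit disc, and with $\deg A+\deg B\le n$. Thus $A$ and $B$ are products of factors $1-az$ whose *inverse roots* $a$ satisfy $|a|\le1$. For $0<\rho\le1$, let $\mathcal A_\rho(k,d,q)$ consist of the models (1) whose inverse roots, apart from those of $(1-z)^d$, have modulus at most $\rho$.

For nonzero rational functions $F,G$, and for a class $\mathcal F$ of models, define

$$\Delta(F,G)=\exp\big\langle\log\max(|F|,|G|)\big\rangle,\qquad \Delta(\mathcal F)=\sup_{F,G\in\mathcal F}\Delta(F,G), \tag{2}$$

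and put $\Delta_r(F,G)=\Delta(F_{[r]},G_{[r]})$.

Jensen's formula gives $\langle\log|P_{[r]}|\rangle\ge\log|P(0)|$ for a polynomial $P$, with equality if $P$ has no zeros in $|z|<r$. For models $F=A_1/B_1$ and $G=A_2/B_2$, it follows that $\Delta_r(F,G)=\Delta_r(A_1B_2,A_2B_1)$ for $r\le1$, and that

$$\log\Delta(F,G)=\tfrac12\big\langle\,\big|\log|F|-\log|G|\big|\,\big\rangle. \tag{3}$$

So $\log\Delta$ is a quarter of the $L^1$ distance between the log spectra $\log|F|^{-2}$ and $\log|G|^{-2}$.

For polynomials $U,V$ of degree at most $N$ and radii $0<r\le r'$, we have

$$\Delta_r(U,V)\le\Delta_{r'}(U,V)\le(r'/r)^N\Delta_r(U,V). \tag{4}$$

The first inequality holds because $\log\max(|U|,|V|)$ is subharmonic. The second is the first applied to $z^NU(1/z)$ and $z^NV(1/z)$.

### Online ARIMA Algorithms

In round $t=0,1,\ldots$ the learner announces $\tilde X_t$ and then sees $X_t$. The adversary may use any series with $\|FX\|_\infty\le1$ for some $F\in\mathcal F$. The minimax error and the minimax regret are

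$$\mathcal E(\mathcal F)=\inf_{\text{learner}}\sup_X\sup_t|X_t-\tilde X_t|,$$

$$R_T(\mathcal F)=\inf_{\text{learner}}\sup_X\Big[\sum_{t<T}(X_t-\tilde X_t)^2-\inf_{G\in\mathcal F}\sum_{t<T}(GX)_t^2\Big].$$

A learner who knows the model has error at most 1. We consider deterministic learners, since by convexity a randomized forecast can be replaced by its mean.

Both algorithms use long autoregressions. Given a rational $\eta\in[1/n,1]$, set

$$m=8n^3,\qquad W=m^3,\qquad r=\frac1{1+\eta},\qquad\Gamma=m(1+\eta)^n.$$

For a set $I$ of rounds, define the polytope of real polynomials

$$\mathcal K(I)=\{P:\ \deg P\le m,\ P(0)=1,\ \|P\|_1\le2^m,\ |(PX)_s|\le\Gamma\text{ for }s\in I\},$$

and let $\mathcal K_t=\mathcal K([t-W,t))$.

**ARIMA with spectral envelopes (ARIMA-ENV).** Let $\mathcal F$ be $\mathcal A_\rho(k,d,q)$, or a union of these classes over several $d$, with $\rho$ a fixed rational. Let $\mathcal N\subset\mathcal F$ consist of the models whose nonzero inverse roots, apart from the differencing factor, lie in $\eta^2(\mathbb Z+i\mathbb Z)$ and have multiplicities divisible by $\lceil\eta^6n\rceil$. The algorithm seeks an autoregression that fits the recent data and is not much larger than some member of $\mathcal N$.

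> **Algorithm 1** ARIMA-ENV
>
> **Input:** the class $\mathcal F$ and order bound $n$. Set $1/\eta=\lceil(\log n)^{1/5}\rceil$.
>
> In each round $t$:
> 1. Choose $(G,P)\in\mathcal N\times\mathcal K_t$ minimizing $\|P/G_{[r]}\|_2$.
> 2. Predict $\tilde X_t=-\sum_{i=1}^mP_iX_{t-i}$.

**Cepstral ARIMA (ARIMA-CEP).** Suppose $X_0\ne0$. Otherwise, predict 0 and start the clock at the first nonzero observation. The formal series $S=zX'/X$ has $S_0=0$ and is computed online from

$$tX_t=\sum_{j=1}^tS_jX_{t-j}. \tag{5}$$

We will see that $S$ obeys an autoregression whose coefficients are the noise terms. The algorithm fits that autoregression in the early rounds.

> **Algorithm 2** ARIMA-CEP
>
> **Input:** the order bound $n$. Set $\eta=1/n$ and predict $\tilde X_0=0$.
>
> In each round $1\le t<W$:
> 1. Find a polynomial $u$ of degree less than $t$ with $u_0=X_0$, $\|u\|_\infty\le1$, and $|(uS)_j|\le(n+1)j$ for all $j<t$.
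> 2. Predict $\tilde X_t=\frac1t\sum_{j=1}^{t-1}S_j(X_{t-j}-u_{t-j})$.
>
> In each round $t\ge W$:
> 1. Find $P\in\mathcal K_t\cap\mathcal K([0,W))$.
> 2. Predict $\tilde X_t=-\sum_{i=1}^mP_iX_{t-i}$.

## Main Theoretical Results

We use three assumptions.

1. The series is generated by an unknown model of order at most $n$, where $n\ge2$.
2. The noise satisfies $|\epsilon_t|\le1$ and is otherwise arbitrary.
3. Unless stated otherwise, the series starts at rest: $X_t=\epsilon_t=0$ for $t<0$.

By an *arbitrary prehistory* we mean that Assumption 3 is dropped, and that $AX=B\epsilon$ and $|\epsilon_t|\le1$ hold on all of $\mathbb Z$. Set

$$t_0=\lceil4n^2\log(16n)\rceil,\qquad\delta(\rho)=\exp\Big(\frac2\pi\sum_{j\ge0}\frac{(-1)^j\rho^{2j+1}}{(2j+1)^2}\Big).$$

At $\rho=1$ the sum is Catalan's constant, and $\delta(1)=1.7916\ldots$. A stability margin only lowers the base; for instance, $\delta(1/2)\approx1.36$.

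**Theorem 1.** *Let $\mathcal F$ be any nonempty class of models of order at most $n$, and let $\Delta=\Delta(\mathcal F)$. Then*

$$\Delta/22\le\mathcal E(\mathcal F)\le7\sqrt n\,\Delta,$$

*and for every $T>t_0$,*

$$(\Delta/22)^2-t_0-1\le R_T(\mathcal F)\le Cn^2\big(\Delta^2\log n+\log T\big).$$

*For $\mathcal F=\mathcal A_\rho(k,d,q)$ we have exactly $\Delta=\delta(\rho)^{k+q}$.*

*Proof.* We use Lemmas 1–4, which are proved below.

**Step 1: upper bounds.** Predict with any consistent model in $\mathcal F$. The true model is also consistent, so by Lemma 1 the error is at most $1+6\sqrt n\,\Delta\le7\sqrt n\,\Delta$. Lemma 3 turns this into the regret bound.

**Step 2: lower bounds.** Fix $F,G\in\mathcal F$. Lemma 2 with $\sigma=0$ gives a history after which both are consistent at round $t_0$ and their forecasts differ by at least $\Delta(F,G)/11-1$. The adversary may continue with either model and with $\epsilon_{t_0}=\pm1$. Two of these outcomes are at least $\Delta(F,G)/11$ apart, so one of them causes an error of at least $\Delta(F,G)/22$. With zero noise afterwards, the generating model has total loss at most $t_0+1$. Now take the supremum over $F,G$.

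**Step 3: the diameter.** For two members of $\mathcal A_\rho(k,d,q)$, the differencing factors cancel in (3). Pair the remaining $k+q$ inverse roots, padding with zeros if necessary. The triangle inequality and Lemma 4 give $\Delta\le\delta(\rho)^{k+q}$. Equality holds for

$$F=(1-z)^d\frac{(1-\rho z)^k}{(1+\rho z)^q},\qquad G=(1-z)^d\frac{(1+\rho z)^k}{(1-\rho z)^q}, \tag{6}$$

because $F/G=\big((1-\rho z)/(1+\rho z)\big)^{k+q}$. ∎

The first two lemmas show that $\Delta(F,G)$ measures how far two consistent models can disagree.

**Lemma 1.** *Let $U,V$ be real polynomials of degree at most $N$ with constant term 1. There is a real polynomial $H$ with $H(0)=1$ such that*

$$\|U/H-1\|_1+\|V/H-1\|_1\le4\sqrt N\,\Delta(U,V). \tag{7}$$

*If power series $f,g$ satisfy $|f_s|,|g_s|\le1$ for $s<t$, and $w=Vf-Ug$, then*

$$|f_t-g_t|\le4\sqrt N\,\Delta(U,V)+\sum_{j=0}^t(j+1)^Ne^{-j/N}|w_{t-j}|. \tag{8}$$

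*In particular, if two models $F,G$ of order at most $n$ are consistent at round $t$, their forecasts differ by at most $6\sqrt n\,\Delta(F,G)$.*

*Proof.* Let $\varrho=e^{1/N}$. By the Fejér–Riesz theorem, $|U|^2+|V|^2=c^2|H|^2$ on $|z|=\varrho$, where $c>0$ and $H$ is a real polynomial of degree at most $N$ with $H(0)=1$ and no zeros in $|z|<\varrho$. Jensen's formula and (4) give

$$c\le\sqrt2\,\Delta_\varrho(U,V)\le\sqrt2\,e\,\Delta(U,V)\le4\Delta(U,V).$$

The rational functions $U/H=\sum u_jz^j$ and $V/H=\sum v_jz^j$ are bounded on $|z|=\varrho$, so they have no poles in $|z|\le\varrho$. Parseval's identity gives $\sum_j\varrho^{2j}(u_j^2+v_j^2)=c^2$. By Cauchy–Schwarz,

$$\sum_{j\ge1}(|u_j|+|v_j|)\le c\,\Big(\frac2{\varrho^2-1}\Big)^{1/2}\le c\sqrt N,$$

which proves (7). Dividing $w=Vf-Ug$ by $H$ gives

$$f_t-g_t=(w/H)_t-\sum_{j\ge1}(v_jf_{t-j}-u_jg_{t-j}).$$

The series $1/H$ is a product of at most $N$ geometric series with ratios of modulus at most $1/\varrho$. Its $j$-th coefficient is therefore at most $(j+1)^Ne^{-j/N}$ in modulus, and (8) follows.

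For $F=A_1/B_1$ and $G=A_2/B_2$, take $U=A_1B_2$, $V=A_2B_1$, $N=2n$, $f=FX$ and $g=GX$. Then $w=0$, and $4\sqrt{2n}\le6\sqrt n$. ∎

**Lemma 2.** *Let $F,G$ be models of order at most $n$, let $t\ge t_0$, and let $0\le\sigma\le1/(14\sqrt n\,\Delta(F,G))$. There are series $X^\circ$ and $K$, with $K(0)=1$, such that the following holds whenever $\|\xi\|_\infty\le1$. On*

$$X=\tfrac12X^\circ+\sigma K\xi,$$

*both models are consistent at round $t$, and their forecasts for that round differ by at least $\Delta(F,G)/11-1$.*

*Proof.* Take $U,V$ and $N=2n$ as at the end of the last proof, and put $\Phi=G/F=V/U$. Let $\omega$ be the maximum of $((\Phi-1)f)_t$ over real polynomials $f$ of degree less than $t$, subject to $|f_s|\le1$ and $|(\Phi f)_s|\le1$ for $s<t$.

By linear programming duality, there are polynomials $\lambda,\nu$ without constant term such that $\|\lambda\|_1+\|\nu\|_1=\omega$ and

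$$((\Phi-1)f)_t=(\lambda f)_t-(\nu\Phi f)_t\quad\text{for all }f\text{ of degree less than }t.$$

Hence the coefficients of $(1+\nu)\Phi-(1+\lambda)$ with indices $1,\ldots,t$ vanish. Its constant term vanishes too. The polynomial

$$\Psi=(1+\nu)V-(1+\lambda)U$$

is thus divisible by $z^{t+1}$. On the unit circle, $|\Psi|\le2^{N+1}(1+\omega)$.

Now let $\varrho=e^{-1/N}$. On $|z|=\varrho$ we have $|U|\ge(1-\varrho)^N\ge(2N)^{-N}$. Also $\varrho^{t+1}\le(8N)^{-N}$, since $t\ge N^2\log(8N)$. The maximum principle for $\Psi/z^{t+1}$ therefore gives $|\Psi|\le(1+\omega)|U|$ on this circle. Consequently,

$$|1+\nu|\max(|U|,|V|)\le2(1+\omega)|U|\qquad\text{on }|z|=\varrho.$$

Average the logarithms. The mean of $\log|1+\nu|$ is nonnegative and that of $\log|U|$ is zero, so $\Delta_\varrho(U,V)\le2(1+\omega)$. By (4),

$$\Delta(F,G)\le2e(1+\omega).$$

Let $X^\circ=f/F$ for a maximizer $f$, and let $K=B_1B_2/H$ with $H$ from Lemma 1. By (7), each of $FK=U/H$, $GK=V/H$ and $(G-F)K$ has $\ell_1$ norm at most $7\sqrt n\,\Delta(F,G)$. The term $\sigma K\xi$ therefore changes each residual, and the difference of the two residuals, by at most $1/2$. Both models are consistent at round $t$, and their forecasts differ by at least

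$$\frac{\omega-1}2\ge\frac{\Delta(F,G)}{4e}-1\ge\frac{\Delta(F,G)}{11}-1.\qquad∎$$

The next lemma shows that the exponential error is paid only $O(n\log n)$ times.

**Lemma 3.** *Suppose a learner has error at most $E$ on a set of series, each generated by a model in $\mathcal F$. Then some learner has regret at most $C\big(E^2n\log n+n^2\log(nT)\big)$ on that set.*

*Proof.* Describe each model by $n$ inverse roots of $A$ and $n$ of $B$, padding with zeros. Cut the unit disc into $O(\theta^{-2})$ pieces of diameter at most $\theta$. This divides $\mathcal F$ into $\exp(O(n\log(1/\theta)))$ cells, within which corresponding inverse roots are $\theta$-close.

**Step 1: a hint.** Take $\theta=1/(8n^2)$. By (3) and Lemma 4, two models in one cell have $\log\Delta\le2n\sqrt{2\theta}=1$. Call a cell alive if it contains a consistent model. In each round, choose one consistent model from every live cell and take a median of their forecasts.

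Let $b=1+6e\sqrt n$. If the median errs by more than $b$, then so do at least half of the chosen models. By Lemma 1, every consistent model in their cells then errs by more than 1, so those cells die. The cell of the true model never dies. Hence there are only $O(n\log n)$ such rounds.

Let $h_t$ be the projection of the median onto the interval of radius $E$ around the given learner's forecast. This interval contains $X_t$. Thus $|X_t-h_t|\le2E$ always, and $|X_t-h_t|\le b$ except in $O(n\log n)$ *bad* rounds.

**Step 2: aggregation.** Now take $\theta=1/(4nT^2)$, and use one model from each cell as an expert. If $G^*$ is the expert in the cell of $G$, then $G^*/G$ is a product of $2n$ factors of the form $1+(a-a')z/(1-az)$, with $|a|\le1$ and $|a-a'|\le\theta$. Its first $T$ coefficients have $\ell_1$ norm at most $(1+\theta T)^{2n}\le e^{1/(2T)}$.

By Young's inequality, the loss of $G^*$ is at most $e^{1/T}$ times that of $G$. The true model has loss at most $T$, so the best expert is within 2 of the infimum over $\mathcal F$.

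Clip the experts' forecasts to $[h_t-b,h_t+b]$. Predict with their exponentially weighted average, using rate $1/(8b^2)$ and skipping the update in bad rounds. When the forecasts of $M$ experts and the outcome lie in a common interval of length $2b$ in each round, this rule has squared-loss regret at most $8b^2\log M$ (Cesa-Bianchi and Lugosi 2006, Section 3.3). In good rounds clipping only helps the experts, so these rounds contribute $O(n^2\log(nT))$. Each bad round costs at most $(2E+b)^2$. ∎

**Lemma 4.** *For complex $a,b$ with $|a|,|b|\le\rho\le1$, let $\phi(a,b)=\log\Delta(1-az,1-bz)$. Then $\phi(a,b)\le\sqrt{2|a-b|}$ and $\phi(a,b)\le\log\delta(\rho)$. The second bound is attained at $a=-b=\rho$.*

*Proof.* Since $\langle\log|1-az|\rangle=0$ and $\log(1+x)\le\sqrt x$,

$$\phi(a,b)\le\Big\langle\log\Big(1+\frac{|a-b|}{|1-az|}\Big)\Big\rangle\le|a-b|^{1/2}\big\langle|1-az|^{-1/2}\big\rangle.$$

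The last mean increases with $|a|$, by Parseval's identity for $(1-az)^{-1/4}$. At $|a|=1$ it is at most $\sqrt2$, because $|1-e^{i\theta}|\ge2|\theta|/\pi$ on $[-\pi,\pi]$. This proves the first bound.

Formula (3) also holds for these complex factors, so $\phi$ satisfies the triangle inequality and is continuous. It is subharmonic in each variable, being an average of subharmonic functions. Its maximum is therefore attained with $|a|=|b|=\rho$, and we may assume $a\ne b$.

In that case $|1-az|^2-|1-bz|^2=2\operatorname{Re}((b-a)z)$, so each factor is the larger one on a half circle. The function $\log|1+\rho e^{i\theta}|$ is even and decreasing in $|\theta|$. Each half circle thus contributes at most

$$\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\log|1+\rho e^{i\theta}|\,d\theta=\frac1\pi\sum_{j\ge0}\frac{(-1)^j\rho^{2j+1}}{(2j+1)^2},$$

with equality when $b=-a$. ∎

The learners in Theorem 1 search a nonconvex class. Algorithm 1 reaches the same exponent efficiently.

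**Theorem 2.** *For the ARIMA classes accepted by Algorithm 1, its error in every round is at most*

$$4m^2e^{22\eta n}\Delta(\mathcal F)=e^{o(n)}\Delta(\mathcal F).$$

*It uses only the last $W+m$ observations, and given these the bound holds with an arbitrary prehistory. On rational data, a round takes time polynomial in $n$ and the bit length of those observations.*

*Proof.* **Step 1: the net.** Let $F$ be the true model. For $|z|=1$, the map $a\mapsto\log|1-arz|$ is $(1/\eta)$-Lipschitz on the unit disc. Leave the differencing factor unchanged, and round the real and imaginary parts of every other inverse root toward zero, to multiples of $\eta^2$. This changes $\log|F_{[r]}|$ by at most $2\eta n$.

Next, round each multiplicity down to a multiple of $\lceil\eta^6n\rceil$, moving the surplus roots to 0. There are at most $9\eta^{-4}$ grid points for each of $A$ and $B$, so the further change is at most $18\eta^{-4}\cdot\eta^6n/\eta=18\eta n$. Both operations preserve conjugate symmetry and the bound $\rho$. We obtain $G^*\in\mathcal N$ with $|F_{[r]}|\le e^{20\eta n}|G^*_{[r]}|$ on the unit circle.

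**Step 2: the error.** Let $Q$ be given by Lemma 5 below, and let $(G,P)$ be the pair chosen by the algorithm. Then

$$\|Q/F_{[r]}\|_2\le2e^{\eta n},\qquad\|P/G_{[r]}\|_2\le\|Q/G^*_{[r]}\|_2\le2e^{21\eta n}.$$

On the unit circle,

$$\max(|P|,|Q|)\le\max(|G_{[r]}|,|F_{[r]}|)\,\big(|P/G_{[r]}|+|Q/F_{[r]}|\big).$$

Concavity of the logarithm and (4) give $\Delta(P,Q)\le4e^{21\eta n}\Delta_r(F,G)\le4e^{21\eta n}\Delta(\mathcal F)$. The error bound now follows from (9) and $\Gamma\le me^{\eta n}$.

**Step 3: the running time.** The net can be listed by examining at most $(n+1)(1+\eta^{-6})^{18\eta^{-4}}=n^{O(1)}$ choices of $d$ and the multiplicities. For each $G$, the matrix of the quadratic form $\|P/G_{[r]}\|_2^2$ consists of autocovariances of a stable rational filter, which solve a rational linear system. Each minimization is thus a rational convex quadratic program, and such programs are exactly solvable in polynomial time (Kozlov, Tarasov, and Khachiyan 1980). ∎

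**Lemma 5.** *Let $F=A/B$ generate $X$, with an arbitrary prehistory. There is a polynomial $Q$ that lies in every $\mathcal K(I)$ and satisfies $|Q|\le2(1+\eta)^n|F_{[r]}|$ on the unit circle. Moreover, every $P\in\mathcal K_t$ satisfies*

$$|(PX)_t|\le m\Gamma\,\Delta(P,Q). \tag{9}$$

*Proof.* Let $J$ be the Taylor polynomial of $1/B_{[r]}$ of degree $m-n$, and let $Q=AJ$. On $|z|=1+\eta/2$, each factor of $B_{[r]}$ has modulus at least $\eta/4\ge1/(4n)$. By Cauchy's estimate, the discarded coefficients have $\ell_1$ norm at most

$$(4n)^n\,\frac2\eta\,(1+\eta/2)^{-(m-n)}\le(4n)^{n+1}2^{-(m-n)/(2n)}\le2^{-n}.$$

On the unit circle $|B_{[r]}|\le2^n$, so $|J|\le2/|B_{[r]}|$ there.

For $|\zeta|\le1$ we have $|1-\zeta|\le|1/r-\zeta|=(1+\eta)|1-r\zeta|$. Applying this to each factor of $A$ and of $B$ gives the stated bound on $|Q|$, and also $|BJ|\le2(1+\eta)^n$. Hence $\|BJ\|_1\le2\sqrt{m+1}\,(1+\eta)^n\le\Gamma$. Since $QX=BJ\epsilon$, all residuals of $Q$ are at most $\Gamma$. Finally, $\|Q\|_1\le2^n(1-r)^{-n}\le(4n)^n\le2^m$. Thus $Q\in\mathcal K(I)$ for every $I$.

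For (9), let $f$ and $g$ be the sequences $PX/\Gamma$ and $QX/\Gamma$ from time $t-W$ onward, reindexed from 0. The series $w=Qf-Pg$ vanishes from index $m$ onward, and its earlier coefficients are at most $2^{m+1}$ in modulus. Apply (8) with $N=m$ at index $W$. As $W=m^3$ and $m\ge64$, the sum in (8) is at most

$$m\,2^{m+1}(W+1)^me^{-(W-m)/m}\le1.$$

Since $|g_W|\le1$ and $\Delta(P,Q)\ge1$, we get $|f_W|\le2+4\sqrt m\,\Delta(P,Q)\le m\Delta(P,Q)$. ∎

We now identify when the exponential error can occur. Define the regularized in-sample error on rounds $0,\ldots,L$ by

$$\tau_L=\min_{\deg P\le m,\ P(0)=1}\Big(\max_{0\le s\le L}|(PX)_s|+2^{-m}\|P-1\|_1\Big).$$

It is computable from $X_{-m},\ldots,X_L$. For a series started at rest, $\tau_0=|X_0|$.

**Theorem 3.** *Let $\eta=1/n$.*

*(i) With an arbitrary prehistory and $t\ge L+W$, the set $\mathcal K_t\cap\mathcal K([0,L+W))$ is nonempty, and each of its members satisfies*

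$$\tau_L\cdot|(PX)_t|\le60m^4.$$

*(ii) For every model of order at most $n$, Algorithm 2 has error at most $60m^4/|X_0|$ in every round. Each round solves one linear program with $\mathrm{poly}(n)$ variables and constraints.*

*(iii) Let $\mathcal F=\mathcal A_\rho(k,d,q)$, restrict the adversary to $|X_0|\ge\sigma$ with $0<\sigma\le1$, and put $\Lambda=\min\{\delta(\rho)^{k+q},1/\sigma\}$. For $T>t_0$, the minimax error and regret of this restricted game satisfy*

$$\frac\Lambda{308\sqrt n}\le\mathcal E\le60m^4\Lambda,\qquad\frac{\Lambda^2}{308^2\,n}-t_0-1\le R_T\le n^{C}\Lambda^2+Cn^2\log T.$$

*Proof.* **Step 1: part (i).** The set contains the polynomial $Q$ of Lemma 5. Let $P$ be any member, and assume $\tau_L>0$. By linear programming duality for $\tau_L$, there are weights $c_0,\ldots,c_L$ with $\sum_s|c_s|\le1$ such that $Z_j=\sum_sc_sX_{s+j}$ satisfies

$$Z_0=\tau_L,\qquad|Z_{-i}|\le2^{-m}\quad(1\le i\le m).$$

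Let $Y=\sum_{j=0}^{W-1}Z_jz^j$. For $0\le j<W$ we have $|(PZ)_j|\le\Gamma$. Deleting the terms of $Z$ with negative index changes $(PZ)_j$ by at most $2^{-m}\|P\|_1\le1$. So $|(PY)_j|\le\Gamma+1\le3m$ for these $j$.

In the same way, $AX=B\epsilon$ gives $|(AY)_j|\le2^n+1$ for $j<W$. The first $W$ coefficients of $1/A$ have $\ell_1$ norm at most $W^n$, so $\|Y\|_\infty\le2^{n+1}W^n$. The product $PY$ has at most $m$ nonzero coefficients of index $W$ or more. On $|z|=\varrho=e^{-1/m}$ we conclude that

$$|PY|\le\frac{3m}{1-\varrho}+m\,2^{m+n+1}W^ne^{-m^2}\le7m^2.$$

The same bound holds for $QY$. Average the logarithm of $\max(|P|,|Q|)\,|Y|\le7m^2$ and apply Jensen's formula to $Y$. This gives $\Delta_\varrho(P,Q)\,\tau_L\le7m^2$. By (4), $\Delta(P,Q)\le20m^2/\tau_L$, and (9) proves (i).

**Step 2: part (ii).** Part (i) with $L=0$ covers $t\ge W$, and the error in round 0 is at most 1. Let $1\le t<W$, and put $p=zF'/F$. Each inverse root $a$ contributes $\pm a^j$ to $p_j$, so $p_0=0$ and $|p_j|\le n$. Differentiating $\epsilon=FX$ yields

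$$\epsilon S=z\epsilon'-p\epsilon,\qquad\text{hence}\qquad|(\epsilon S)_j|\le(n+1)j\quad\text{for all }j.$$

Since $\epsilon_0=X_0$, the truncated noise sequence is feasible for the linear program. Let $u$ be any feasible solution. By (5),

$$t(X_t-\tilde X_t)=(uS)_t.$$

Comparing the coefficients of $z^t$ in $\epsilon\cdot(uS)=u\cdot(\epsilon S)$ gives

$$X_0\,(uS)_t=\sum_{j=1}^tu_{t-j}(\epsilon S)_j-\sum_{j=1}^{t-1}\epsilon_{t-j}(uS)_j.$$

The right side is at most $(n+1)t^2$ in modulus. Therefore

$$|X_t-\tilde X_t|\le\frac{(n+1)t}{|X_0|}\le\frac{m^4}{|X_0|}.$$

**Step 3: part (iii).** The upper bounds follow from Theorem 1, part (ii) and Lemma 3. For the lower bounds, let

$$\Lambda'=\min\Big\{\delta(\rho)^{k+q},\frac1{14\sqrt n\,\sigma}\Big\}\ge\frac\Lambda{14\sqrt n}.$$

If $\Lambda'<1$, it suffices to take $\epsilon_0=\pm1$ and zero noise afterwards. Otherwise, decrease $\rho$ continuously in (6) until $\Delta(F,G)=\Lambda'$. Apply Lemma 2, choosing $\xi_0=\pm1$ with $\xi_0X_0^\circ\ge0$, so that $|X_0|\ge\sigma$. Step 2 of Theorem 1 then forces an error of at least $\Lambda'/22$, and the regret bound follows as it did there. ∎

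**Remark.** Unlike the bounds of Anava et al. (2013) and Liu et al. (2016), ours involve no bound on the observations and no invertibility margin. Lemma 2 holds for every $t\ge t_0$, so no initial training period removes the exponential error under adversarial noise.

## Worked Settings

We report no numerical experiments. Instead, we apply the theorems to four settings.

**Setting 1: bounded coefficients and known $d$.** Liu et al. (2016) assume that $|\alpha_i|<c$ and that the difference equation with coefficients $|\beta_i|$ is stable. The latter forces $\sum_i|\beta_i|<1$, since otherwise $1-\sum_i|\beta_i|z^i$ vanishes on $(0,1]$. Consider the non-explosive models satisfying these conditions. On the unit circle their AR polynomials are at most $1+kc$ and their MA polynomials at most 2 in modulus. By (2) and (3), $\Delta\le2(1+kc)$. Theorem 1 gives regret

$$O\big(n^2((1+kc)^2\log n+\log T)\big).$$

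So logarithmic regret under fully adversarial bounded noise is attainable for this class, with polynomial constants, even when the differenced series is unbounded.

**Setting 2: unknown $d$.** Let $d$ range over $0,\ldots,D$ in the same class, and put $\mu=\exp\langle\log\max(1,|1-z|)\rangle=1.3813\ldots$. By (3), the models $(1-z)^d$ and $(1-z)^{d'}$ have $\Delta=\mu^{|d-d'|}$. Hence

$$\mu^D\le\Delta\le2(1+kc)\,\mu^D.$$

Not knowing how many times to difference costs $\mu^D$ in error and $\mu^{2D}$ in regret, up to the lower-order terms of Theorem 1.

**Setting 3: independent zero-mean noise.** Fix $F,G$ with $\Delta(F,G)\ge11$. Take the history $X$ of Lemma 2 with $\sigma=0$ and $t=t_0$. Under $F$, let the noise terms for $s<t$ be independent, equal to $(FX)_s/t$ with probability $t/(t+1)$ and to $-(FX)_s$ otherwise. Let later noise be zero, and define the noise under $G$ in the same way.

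All these variables have mean zero and lie in $[-1,1]$. Under either model, the history $X/t$ occurs with probability at least $1/e$. The learner's expected excess loss over the true model is the expected sum of squared differences between their forecasts. Under one of the two models, it is therefore at least

$$\frac{(\Delta(F,G)/11-1)^2}{4e\,t_0^2}.$$

Independence of the noise thus leaves the exponential rates unchanged.

**Setting 4: smoothed noise.** Call the noise $\sigma$-smooth if each $\epsilon_t\in[-1,1]$ has conditional density at most $1/(2\sigma)$ given the past, as in Haghtalab, Roughgarden, and Shetty (2021). Then $|X_0|\ge\gamma\sigma$ with probability at least $1-\gamma$. On that event, Algorithm 2 has error at most $60m^4/(\gamma\sigma)$ in all rounds.

Conversely, suppose $\Lambda'\ge1$ in Step 3 of Theorem 3. Take the $\xi_s$ independent and uniform on $[-1,1]$, and use uniform noise from round $t_0$ onward. The noise is $\sigma$-smooth under both models, and the history has the same law under both. Under one of them, the error is at least $\Lambda/(308\sqrt n)-2$ with probability at least $1/2$. Together with Theorem 1, this shows that $\Lambda$ also governs the smoothed problem at constant confidence.

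The start at rest can be replaced here by a training period. Suppose $|X_s|\le M$ surely for $-m\le s\le L$, where $M\ge1$. If $\tau_L<\sigma/4$, round the nonconstant coefficients of its minimizer toward zero, to multiples of $\sigma/(4mM)$. The result is one of at most $(2^{m+4}mM/\sigma)^m$ polynomials, and its $L+1$ residuals are at most $\sigma/2$. For a fixed polynomial this event has probability at most $2^{-L-1}$. So, except with probability $(2^{m+4}mM/\sigma)^m2^{-L}$, Theorem 3(i) gives error at most $240m^4/\sigma$ in every round $t\ge L+W$.

## Conclusion

Under bounded adversarial noise, the cost of not knowing an ARIMA model is determined by the $L^1$ diameter of the log spectra of its class. This cost is exponential in the order, with an exact base that a polynomial-time algorithm attains. It becomes polynomial once the past contains a non-negligible component that no autoregression explains.

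Three gaps remain. The bounds on the minimax error differ by a factor $O(\sqrt n)$. Algorithm 1 loses a factor $e^{o(n)}$, and the polynomials in both algorithms are far from practical. Finally, our efficient algorithms control the error, while the learner that attains the regret bound is not efficient.
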